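# Monotone equilibrium problems of strongly Lipschitz type are mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for monotone bilevel equilibrium problems often assume that the upper-level bifunction is of strongly Lipschitz type, a condition involving $m$ inner products and a constant $\Upsilon$. We determine which problems this assumption admits. On a closed convex subset of a real Hilbert space, every such bifunction that is $\nu$-strongly monotone and convex in its second variable is equivalent to a mixed variational inequality whose operator is $\nu$-strongly monotone and $\Upsilon$-Lipschitz. We then allow a quadratic error in the condition. For bifunctions on the whole of $\mathbb R^n$ the reduction survives with a Lipschitz constant at most $c_nm\Upsilon$, and linear growth in $m$ is unavoidable when $n\ge2$. In an infinite-dimensional space the reduction can fail, even for $m=1$ and an arbitrarily small error. As an application, the Nikaidô–Isoda bifunction of a Cournot market with $C^3$ inverse demand is of strongly Lipschitz type only if the inverse demand is affine.

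**MSC:** 47H05; 47J20; 49J40; 90C33

**Keywords:** Monotone bilevel equilibrium problem; Strongly Lipschitz-type bifunction; Mixed variational inequality; Diagonal subdifferential

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and $C\subset\mathcal H$ a nonempty closed convex set. By a bifunction we mean a map $\Psi:C\times C\to\mathbb R$ with $\Psi(x,x)=0$. For $\Omega\subset C$, the equilibrium problem $\mathrm{EP}(\Omega,\Psi)$ asks for $x^*\in\Omega$ with $\Psi(x^*,y)\ge0$ for all $y\in\Omega$. Its solution set is $\mathrm{Sol}(\Omega,\Psi)$. A mixed variational inequality (MVI) is the special case
$$\Psi_{F,\varphi}(x,y):=\langle Fx,y-x\rangle+\varphi(y)-\varphi(x),$$
where $F:C\to\mathcal H$ and $\varphi:C\to\mathbb R$ is convex.

Hai [2] proved that, for strongly monotone $\Psi$ and small $s>0$, the proximal mapping
$$U_sx=\operatorname{argmin}\Big\{s\Psi(x,t)+\tfrac12\|t-x\|^2:t\in C\Big\}\tag{1.1}$$
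is a contraction under a *strongly Lipschitz-type* condition. This condition strengthens that of Mastroeni [3]; see the survey of Muu and Le [4]. Anh and An [5] used (1.1) for bilevel problems, in which $\Omega$ is itself a solution set. He et al. [1] added constraints given by a system of variational inequalities and by countably many fixed point problems. Their hypothesis $(\Psi_2)$ on the upper level is the case $\kappa=0$ of the following condition.

**Condition $\mathbf{SL}(m,\Upsilon,\kappa)$.** There are maps $\bar\Psi_i:C\times C\to\mathcal H$ and $\hat\psi_i:C-C\to\mathcal H$, $1\le i\le m$, such that

(i) $\bar\Psi_i(x,y)=-\bar\Psi_i(y,x)$ and $\|\bar\Psi_i(x,y)\|\le\bar L_i\|x-y\|$;

(ii) $\hat\psi_i(0)=0$, $\hat\psi_i$ is $\hat L_i$-Lipschitz, and $\sum_i\bar L_i\hat L_i\le\Upsilon$;

(iii) for all $x,y,z\in C$,
$$\Psi(x,y)+\Psi(y,z)\ge\Psi(x,z)+\sum_{i=1}^m\langle\bar\Psi_i(x,y),\hat\psi_i(z-y)\rangle-\kappa\|x-y\|^2 .$$

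An MVI with Lipschitz $F$ satisfies this condition with $\kappa=0$, and it is treated in [4] as a special case. The upper-level problem in the example of [1] is a variational inequality. This raises a question: *does the hypothesis admit any monotone equilibrium problem that is not an MVI?*

In this paper we show that it does not, and that the MVI can be chosen with the same constants (Theorem 3.1). One may try to enlarge the class by taking $\kappa>0$, since (1.1) is still a contraction when $\kappa$ is small. For $C=\mathcal H=\mathbb R^n$ this again gives only MVIs (Theorem 3.2), but for $n\ge2$ their Lipschitz constants can grow linearly in $m$. In infinite dimensions, problems that are not MVIs with Lipschitz operator do appear (Theorem 3.3).

## 2 Preliminaries

A bifunction is called *convex* if each $\Psi(x,\cdot)$ is convex. For $\nu\ge0$ it is *$\nu$-monotone* if $\Psi(x,y)+\Psi(y,x)\le-\nu\|x-y\|^2$. An operator $F$ is $\nu$-monotone if $\langle Fx-Fy,x-y\rangle\ge\nu\|x-y\|^2$. Thus $\nu=0$ gives monotonicity and $\nu>0$ gives strong monotonicity. The diagonal subdifferential of $\Psi$ is
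$$A_\Psi(x)=\{\xi\in\mathcal H:\Psi(x,y)\ge\langle\xi,y-x\rangle\ \ \forall y\in C\}.$$

**Definition 2.1** We say that $\Psi$ *reduces to the MVI* $(F,\varphi)$ if $\varphi:C\to\mathbb R$ is convex and $A_\Psi=F+\partial\varphi$ on $C$. Equivalently, $\Psi$ and $\Psi_{F,\varphi}$ have the same resolvents. We write $\ell(\Psi)$ for the infimum of the Lipschitz constants of such $F$, with $\inf\emptyset=\infty$.

**Lemma 2.1** *Let $\Psi$ and $\varphi$ be convex, and suppose that $|\Psi(x,y)-\Psi_{F,\varphi}(x,y)|\le c\|x-y\|^2$ on $C\times C$. Then $\Psi$ reduces to $(F,\varphi)$, and $\mathrm{Sol}(\Omega,\Psi)=\mathrm{Sol}(\Omega,\Psi_{F,\varphi})$ for every convex $\Omega\subset C$.*

*Proof* The convex functions $\Psi(x,\cdot)$ and $\Psi_{F,\varphi}(x,\cdot)$ have the same directional derivatives at $x$. These derivatives determine both the subgradients at $x$ and whether $x$ is a minimizer over $\Omega$. □

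We shall constantly use the functions
$$D_{x,y}(z)=\Psi(y,z)-\Psi(x,z),\qquad\beta_{x,y}(h)=\sum_{i=1}^m\langle\bar\Psi_i(x,y),\hat\psi_i(h)\rangle .$$
Note that $D_{x,y}+D_{y,w}=D_{x,w}$, and that $\beta_{x,y}=-\beta_{y,x}$ is $\Upsilon\|x-y\|$-Lipschitz.

**Lemma 2.2** *Let $\Psi$ satisfy $\mathbf{SL}(m,\Upsilon,\kappa)$. Fix $x,y\in C$ and put $d=y-x$, $D=D_{x,y}$, $\beta=\beta_{x,y}$. For $w,z\in C$,*
$$D(w)-D(x)\le\beta(w-x)+\kappa\|d\|^2,\qquad D(z)-D(y)\ge\beta(z-y)-\kappa\|d\|^2.\tag{2.1}$$
*If $\Psi$ is also $\nu$-monotone, then*
$$D(w)-D(z)\le-(\nu-2\kappa)\|d\|^2+\Upsilon\|d\|\,\|z-w-d\|,\tag{2.2}$$
$$|D(w)-D(z)|\le\Upsilon\|d\|\,\|z-w\|.\tag{2.3}$$

*Proof* The inequalities (2.1) are (iii) for the triples $(y,x,w)$ and $(x,y,z)$. Subtracting them and using $D(x)-D(y)=\Psi(y,x)+\Psi(x,y)\le-\nu\|d\|^2$ gives (2.2). Now cut $[x,y]$ into $q$ equal segments, apply (2.2) to each, and add. This gives
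$$D(w)-D(z)\le\Upsilon\|d\|\|z-w\|+(2\kappa+\Upsilon)\|d\|^2/q .$$
Letting $q\to\infty$ and exchanging $w$ and $z$ proves (2.3). □

Inequality (2.3) is the four-point Lipschitz condition of Antipin [6].

*Remark 2.1* Suppose in addition that each $\Psi(x,\cdot)$ is convex and lower semicontinuous, and put $d^+=U_sy-U_sx$. The optimality conditions for (1.1) give $\|d^+\|^2\le\langle d,d^+\rangle+s[D(U_sx)-D(U_sy)]$. By (2.2),
$$\|d^+\|^2\le\big(1-2s(\nu-2\kappa)\big)\|d\|^2+2s\Upsilon\|d\|\|d-d^+\|-\|d-d^+\|^2\le\big(1-2s(\nu-2\kappa)+s^2\Upsilon^2\big)\|d\|^2 .$$
For $\kappa=0$ this estimate is the only use made of $(\Psi_2)$ in the convergence proofs of [1]. It still yields a contraction for small $s$ whenever $\kappa<\nu/2$.

The next lemma is an elementary property of Bernstein-type widths.

**Lemma 2.3** *Let $p$ be a seminorm on a normed space $\mathcal E$ of finite dimension $r$. There is a set $\Lambda\subset\mathbb Z$ of at most $r$ points with the following property. Suppose that $k\in\mathbb Z$, $l\ge0$ is an integer, $(k-l,k+l)\cap\Lambda=\emptyset$, $\|v\|\le1$ and $p(v)\le2^k$. Then some $e\in\mathcal E$ satisfies $p(e)\le4\cdot2^{k-l}$ and $\|v-e\|\le5\cdot2^{-l}$.*

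*Proof* For $1\le i\le r$, let $\lambda_i$ be the least number such that $p\le\lambda_i\|\cdot\|$ on some $i$-dimensional subspace $\mathcal E_i$. Put $\lambda_0=0$, $\mathcal E_0=\{0\}$, $\lambda_{r+1}=\infty$ and
$$\Lambda=\{\lfloor\log_2\lambda_i\rfloor:0<\lambda_i<\infty\}.$$
For $l=0$ take $e=v$. Otherwise choose $i$ with $\lambda_i\le2^k<\lambda_{i+1}$. Then $\lambda_i\le2^{k-l+1}$ and $\lambda_{i+1}\ge2^{k+l}$.

Let $e$ be a point of $\mathcal E_i$ nearest to $v$, and put $\delta=\|v-e\|\le1$. Since $\|e\|\le2$, we have $p(e)\le2\lambda_i$. Suppose $\delta>0$. Every $w=e'+t(v-e)$ with $e'\in\mathcal E_i$ satisfies $|t|\delta\le\|w\|$ and $\|e'\|\le2\|w\|$. Therefore
$$p(w)\le2\lambda_i\|w\|+3\cdot2^k|t|\le5\cdot2^k\|w\|/\delta .$$
Hence $\lambda_{i+1}\le5\cdot2^k/\delta$, which gives $\delta\le5\cdot2^{-l}$. □

Below, rectangles in $\mathbb R^2$ are closed and have sides parallel to the axes, and $[f]_R$ is the mean of $f$ over $R$. The use of nested thin rectangles to obstruct Lipschitz maps goes back to McMullen [7] and Burago and Kleiner [8]; the underlying phenomenon is Ornstein's non-inequality [9].

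**Lemma 2.4** *Let $R$ be a rectangle, $0<\varepsilon<1$ and $\{i,j\}=\{1,2\}$. There is $\zeta\in C_c^\infty(\operatorname{int}R)$, $0\le\zeta\le1$, such that for every $\delta>0$ one can find $u\in C_c^\infty(\operatorname{int}R)$ and finitely many disjoint rectangles $R_l\subset\operatorname{int}R$ with these properties:*

(i) $|u|\le\delta$ *and* $|\nabla u|\le2$;

(ii) $\zeta=1$ *and* $\nabla u=e_j$ *on every* $R_l$;

(iii) $\max_l[\partial_if]_{R_l}\ge[\partial_if]_R-\varepsilon L$ *for every $L$-Lipschitz $f:R\to\mathbb R$.*

*Proof* Take a rectangle $R'\subset\operatorname{int}R$ with $|R\setminus R'|\le\varepsilon|R|/4$, and let $\zeta=1$ near $R'$. Then $[\partial_if]_{R'}\ge[\partial_if]_R-\varepsilon L/2$. Write $R'=\{x_i\in I,\ a\le x_j\le a+q\tau\}$, where $q$ is a large integer. Choose a smooth $1$-periodic function $\pi$ with $|\pi'|\le1$ and $\pi'=1$ on $[0,1/4]$. Set
$$u=\zeta\,\tau\,\pi\big((x_j-a)/\tau\big),\qquad R_l=\{x_i\in I,\ l\le(x_j-a)/\tau\le l+\tfrac14\},\quad0\le l<q .$$
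Then (ii) holds, and (i) holds for large $q$. The mean of $\partial_if$ over $x_i\in I$ is a $(2L/|I|)$-Lipschitz function of $x_j$. So the average of the numbers $[\partial_if]_{R_l}$ is within $2L\tau/|I|$ of $[\partial_if]_{R'}$. This gives (iii) for large $q$. □

## 3 Main results

We begin with the hypothesis of [1].

**Theorem 3.1** *Let $\Psi$ be a $\nu$-monotone bifunction satisfying $\mathbf{SL}(m,\Upsilon,0)$. Fix any $o\in C$ and put $\varphi=\Psi(o,\cdot)$. Then there is a $\nu$-monotone, $\Upsilon$-Lipschitz operator $F:C\to\mathcal H$ such that*
$$|\Psi(x,y)-\langle Fx,y-x\rangle-\varphi(y)+\varphi(x)|\le\Upsilon\|x-y\|^2\quad\forall x,y\in C.\tag{3.1}$$
*If $\Psi$ is convex, it reduces to the MVI $(F,\varphi)$, and $\mathrm{Sol}(\Omega,\Psi)=\mathrm{Sol}(\Omega,\Psi_{F,\varphi})$ for every convex $\Omega\subset C$.*

*Conversely, if $F$ is $\nu$-monotone and $\Upsilon$-Lipschitz, then $\Psi_{F,\varphi}$ is $\nu$-monotone and satisfies $\mathbf{SL}(1,\Upsilon,0)$.*

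*Proof* For the converse, take $\bar\Psi_1(x,y)=Fx-Fy$ and $\hat\psi_1(h)=-h$. By Lemma 2.1, it remains to construct $F$ with (3.1). We may assume that $C\neq\{o\}$. Let $\Gamma\subset C$ be a finite set containing $o$ and at least one other point, and let $C_0=\operatorname{conv}\Gamma$. In Steps 1–3, gradients and measure refer to the affine hull of $C_0$.

*Step 1.* We construct a family of $\nu$-monotone, $\Upsilon$-Lipschitz operators on $C_0$.

By (2.3) and Rademacher's theorem, there is a set $Z$ of full measure in the relative interior of $C_0$ on which $D_{o,x}$ is differentiable for all $x$ in a countable dense subset of $C_0$. Since $D_{o,x}-D_{o,x'}$ is $\Upsilon\|x-x'\|$-Lipschitz, the same is true for every $x\in C_0$. For $z\in Z$ define
$$G_z(x)=\nabla D_{o,x}(z).$$
Then $G_z(o)=0$ and $G_z(y)-G_z(x)=\nabla D_{x,y}(z)$. Thus $G_z$ is $\Upsilon$-Lipschitz.

Put $d=y-x$ and $x_j=x+jd/q$. For large $q$ we have $z+d/q\in C_0$, and (2.2) gives
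$$D_{x_j,x_{j+1}}(z+d/q)-D_{x_j,x_{j+1}}(z)\ge\nu\|d\|^2/q^2 .$$
Sum over $0\le j<q$, multiply by $q$, and let $q\to\infty$. We obtain $\langle G_z(y)-G_z(x),d\rangle\ge\nu\|d\|^2$.

*Step 2.* We prove the identity
$$G_z(z)-G_p(z)=G_z(p)-G_p(p)\quad\forall p,z\in Z.\tag{3.2}$$

Indeed, for all small $h$ parallel to $C_0$, (2.1) with $\kappa=0$ yields
$$D_{p,z}(p+h)-D_{p,z}(p)\le\beta_{p,z}(h)\le D_{p,z}(z+h)-D_{p,z}(z).$$
Both outer expressions vanish at $h=0$ and are differentiable there. Hence $\nabla D_{p,z}(p)=\nabla D_{p,z}(z)$, which is (3.2).

*Step 3.* We show that $F=G_p$ satisfies (3.1) on $C_0$ with the extra error $2\Upsilon\|p-o\|\|x-y\|$.

Fix $x\in C_0$. The expression inside the absolute value in (3.1) is
$$\rho(y)=D_{o,x}(y)-D_{o,x}(x)-\langle G_p(x),y-x\rangle .$$
The function $\rho$ is Lipschitz and $\rho(x)=0$. The right side of (3.2) has norm at most $2\Upsilon\|p-o\|$. So for $z\in Z$,
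$$\begin{aligned}\|\nabla\rho(z)\|&\le\|G_z(x)-G_z(z)\|+\|G_z(z)-G_p(z)\|+\|G_p(z)-G_p(x)\|\\&\le2\Upsilon\|z-x\|+2\Upsilon\|p-o\|.\end{aligned}$$
Integrate this bound along almost every segment in $C_0$, and then use continuity to pass to $[x,y]$. The claim follows.

*Step 4.* We pass from $C_0$ to $C$.

Let $\mathcal K$ be the product over $x\in C$ of the closed balls $\{\xi:\|\xi\|\le\Upsilon\|x-o\|\}$, each with its weak topology. This space is compact. For $\varepsilon>0$, let $\mathcal K(\Gamma,\varepsilon)$ consist of those $F\in\mathcal K$ that, on $\Gamma$, are $\nu$-monotone and $\Upsilon$-Lipschitz and satisfy (3.1) with the extra error $\varepsilon\|x-y\|$.

Each of these sets is closed. It is nonempty by Steps 1 and 3, because $p\in Z$ can be taken arbitrarily close to $o$. The sets decrease as $\Gamma$ grows and $\varepsilon$ decreases, so they have a common point $F$. This $F$ has the required properties. □

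The identity (3.2) depends on $\kappa=0$. When $\kappa>0$, finite dimensionality can take its place, at a cost that does not depend on $\kappa$.

**Theorem 3.2** *Let $C=\mathcal H=\mathbb R^n$, and let $\Psi$ be a convex monotone bifunction satisfying $\mathbf{SL}(m,\Upsilon,\kappa)$ for some $\Upsilon>0$ and $\kappa\ge0$. Then*
$$\ell(\Psi)\le c_n\,m\,\Upsilon,$$
*where $c_n$ depends only on $n$.*

*Proof* By scaling, assume $\Upsilon=1$. The symbol $\lesssim$ hides constants depending only on $n$. For a vector field $u$ and a matrix field $M$, put
$$(\operatorname{curl}u)_{ab}=\partial_au_b-\partial_bu_a,\qquad(\operatorname{alt}M)_{ab}=M_{ba}-M_{ab}.$$
Thus $\operatorname{alt}Du=\operatorname{curl}u$. We write $\operatorname{Curl}M$ for the curl taken row by row.

*Step 1.* We associate with $\Psi$ a space of bounded vector fields of dimension at most $mn$.

Put $g(x,z)=\Psi(x,z)-\Psi(0,z)+\Psi(0,x)=D_{0,x}(z)-D_{0,x}(x)$. We have
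$$g(y,z)-g(x,z)=D_{x,y}(z)-D_{x,y}(y)-g(x,y).$$
So (2.3) shows that $g$ is locally Lipschitz and that $g(\cdot,z)-g(\cdot,z')$ is $|z-z'|$-Lipschitz. As in the preceding proof, for almost every $x$ the gradient $\nabla_1g(x,z)$ in the first variable exists for all $z$. Define
$$P(x)=-\nabla_1g(x,x),\qquad K(x,h)=\nabla_1g(x,x+h)+P(x).$$
Then $P$ has at most linear growth, $K(x,0)=0$, and $K(x,\cdot)$ is $1$-Lipschitz.

By (2.1) and $D_{x,y}(y)\ge D_{x,y}(x)$,
$$|D_{x,y}(x+h)-D_{x,y}(x)-\beta_{x,y}(h)|\le(\kappa+1)|x-y|^2 .$$
Hence $\langle K(x,h),e\rangle=\lim_{t\downarrow0}t^{-1}\beta_{x,x+te}(h)$. Consequently every linear relation among the vectors $(\hat\psi_i(h))_{i\le m}\in\mathbb R^{mn}$, for finitely many values of $h$, also holds among the corresponding fields $K(\cdot,h)$. These fields therefore span a space $\mathcal W\subset L^\infty$ of dimension at most $mn$.

*Step 2.* We approximate the distribution $\omega=\operatorname{curl}P$ at every scale.

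For $\sigma\in C_c^\infty(\mathbb R^n)$ put
$$K_\sigma(x)=\int K(x,h)\sigma(h)\,dh,\qquad g_\sigma(x)=\int g(x,z)\sigma(z-x)\,dz .$$
Then $K_\sigma\in\mathcal W$ and $\|K_\sigma\|_\infty\le\int|h||\sigma(h)|\,dh$. Differentiating $g_\sigma$ gives $(K_\sigma)_a=\partial_ag_\sigma+g_{\partial_a\sigma}+P_a\int\sigma$. It follows that
$$(\operatorname{curl}K_\sigma)_{ab}=(K_{\partial_b\sigma})_a-(K_{\partial_a\sigma})_b+\omega_{ab}\int\sigma.\tag{3.3}$$
Fix $\sigma_0$ with integral $1$, and set $\sigma_k=2^{kn}\sigma_0(2^k\cdot)$ for $k\in\mathbb Z$. Let $M^k$ be the matrix field whose $b$-th row is $-K_{\partial_b\sigma_k}$. Applying (3.3) to $\partial_b\sigma_k$ and to $\sigma_k$, we get
$$\|M^k\|_\infty\lesssim1,\quad\|\operatorname{Curl}M^k\|_\infty\lesssim2^k,\quad\omega-\operatorname{alt}M^k=\operatorname{curl}K_{\sigma_k},\quad\|K_{\sigma_k}\|_\infty\lesssim2^{-k}.\tag{3.4}$$
Letting $k\to\infty$ shows that $\|\omega\|_\infty\lesssim1$.

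*Step 3.* We divide the frequencies into $O(m)$ blocks and solve the curl equation on each block.

Let $\Pi_j$ be the Fourier multiplier with symbol $\chi(2^{-j}\xi)$, where $\chi$ is smooth, equals $1$ for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Put $Q_j=\Pi_j-\Pi_{j-1}$. These operators are uniformly bounded on $L^\infty$. We also use Bernstein's estimate [10, Chapter 2]: on bounded functions with spectrum in $\{2^{j-1}\le|\xi|\le2^{j+1}\}$, a multiplier that is smooth away from $0$ and homogeneous of degree $s$ has $L^\infty$ norm $O(2^{js})$.

Let $\mathcal E$ be the span of the pairs $(M^k,1)$, with norm $\|(M,t)\|=\|M\|_\infty+|t|$. Its dimension $r$ is at most $mn^2+1$. Consider the seminorms
$$p(M,t)=\|\operatorname{Curl}M\|_\infty,\qquad q(M,t)=\sup_j2^{-j}\|Q_j(t\omega-\operatorname{alt}M)\|_\infty .$$
By (3.4), $p(M^k,1)\lesssim2^k$ and $q(M^k,1)\lesssim2^{-k}$. For every $v=(M,t)\in\mathcal E$,
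$$2^{-j}\|Q_j\operatorname{Curl}M\|_\infty\lesssim\min\{2^{-j}p(v),\|v\|\},\qquad\|Q_j(t\omega-\operatorname{alt}M)\|_\infty\lesssim\min\{2^jq(v),\|v\|\}.\tag{3.5}$$

Let $\Lambda_p$ and $\Lambda_q$ be given by Lemma 2.3, and fix an integer $J\ge1$. The points of $\Lambda_p\cup(-\Lambda_q)$ cut $[-J,J]$ into at most $2r+1$ intervals. For one such interval $[j_0,j_1]$, put
$$k=\lfloor(j_0+j_1)/2\rfloor,\qquad l=k-j_0,\qquad M=M^k .$$
Apply Lemma 2.3 to a fixed multiple of $(M,1)$, once for $p$ with index $k$ and once for $q$ with index $-k$. Together with (3.5), this gives
$$\epsilon_j:=2^{-j}\|Q_j\operatorname{Curl}M\|_\infty+\|Q_j(\omega-\operatorname{alt}M)\|_\infty\lesssim2^{k-l-j}+2^{j-k-l}+2^{-l}.$$
Since $j_0=k-l$ and $j_1\le k+l+1$, we conclude that $\sum_{j_0<j\le j_1}\epsilon_j\lesssim1$.

Define $V_j$ by $(V_j)_b=\sum_a\partial_a\Delta^{-1}Q_jM_{ba}$. Then
$$\partial_c(V_j)_b-Q_jM_{bc}=\sum_a\partial_a\Delta^{-1}Q_j(\partial_cM_{ba}-\partial_aM_{bc}),$$
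so $\|DV_j-Q_jM\|_\infty\lesssim\epsilon_j$. The residual $\omega^j=Q_j\omega-\operatorname{curl}V_j$ is a closed $2$-form with $\|\omega^j\|_\infty\lesssim\epsilon_j$. Hence the field $(W_j)_b=\sum_a\partial_a\Delta^{-1}\omega^j_{ab}$ satisfies $\operatorname{curl}W_j=\omega^j$ and $\|DW_j\|_\infty\lesssim\epsilon_j$.

The field $\sum_{j_0<j\le j_1}(V_j+W_j)$ therefore has curl $(\Pi_{j_1}-\Pi_{j_0})\omega$. Its derivative is bounded by a constant multiple of
$$\|(\Pi_{j_1}-\Pi_{j_0})M\|_\infty+\sum_{j_0<j\le j_1}\epsilon_j\lesssim1 .$$

*Step 4.* We construct the MVI.

Adding the blocks gives a field $F^J$ with curl $(\Pi_J-\Pi_{-J})\omega$ and Lipschitz constant $\lesssim m$. Normalize it by $F^J(0)=0$. As $J\to\infty$, $\Pi_J\omega\to\omega$ in distributions. The fields $\Pi_{-J}\omega$ are uniformly bounded and their derivatives tend to zero, so a subsequence converges locally uniformly to a constant skew matrix of norm $\lesssim1$. By the Arzelà–Ascoli theorem, and after adding a linear field, we obtain $F$ with $\operatorname{curl}F=\omega$ and Lipschitz constant $L\lesssim m$.

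Now $P-F=\nabla f$ for a locally Lipschitz function $f$. For fixed $z$, the function
$$x\mapsto g(x,z)+f(x)-f(z)-\langle Fz,z-x\rangle$$
vanishes at $z$ and has gradient $K(x,z-x)+Fz-Fx$ almost everywhere. This gradient has norm at most $(1+L)|z-x|$. With $\varphi=f+\Psi(0,\cdot)$ and $L'=(1+3L)/2$, it follows that
$$|\Psi(x,z)-\langle Fx,z-x\rangle-\varphi(z)+\varphi(x)|\le L'|z-x|^2 .$$
For $x=\lambda y+(1-\lambda)z$ with $0\le\lambda\le1$, the convexity of $\Psi$ gives
$$0\le\lambda\varphi(y)+(1-\lambda)\varphi(z)-\varphi(x)+L'\lambda(1-\lambda)|y-z|^2 .$$
Thus $\varphi+L'|\cdot|^2$ is convex. Lemma 2.1, applied to the pair $(F-2L'I,\ \varphi+L'|\cdot|^2)$, finishes the proof. □

We now show that the factor $m$ and the finite dimension are both needed. In the plane we write $\operatorname{curl}U=\partial_1U_2-\partial_2U_1$, and $\mathbb D$ denotes the open unit disc.

**Proposition 3.1** *There is an absolute constant $c_0$ such that, for every power of two $N$, there is a bifunction $\Xi^N$ on $\mathbb R^2$, belonging to $C_c^\infty(\mathbb D\times\mathbb D)$, with the following properties:*

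(a) *$\Xi^N$ satisfies $\mathbf{SL}(24N,c_0,c_0)$, and $|\Xi^N(x,y)+\Xi^N(y,x)|\le c_0|x-y|^2$.*

(b) *Put $U(x)=\nabla_2\Xi^N(x,x)$. If $F:\mathbb D\to\mathbb R^2$ is $L$-Lipschitz and $\operatorname{curl}F=\operatorname{curl}U$, then $L\ge N/3$.*

*Proof* In this proof $\lesssim$ hides absolute constants. Put $\eta=1/N$, $\varepsilon=1/(2N^2)$ and $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Let $\chi$ be a cutoff as above.

*Step 1.* We construct the field $U$.

Start with the square $O_0=[-1/4,1/4]^2$ and perform $2N^2$ moves. At an odd move, apply Lemma 2.4 with $(i,j)=(1,2)$ in each current rectangle, add the field $\eta ue_1$, and replace the rectangle by its subrectangles. At an even move, do the same with $(i,j)=(2,1)$ and the field $\eta ue_2$.

Divide the moves into $N$ consecutive groups of $2N$. Let $U_k$ be the sum of the fields added in group $k$, and let $O_k$ be the union of the rectangles left at its end. Let $\theta_k$ be the sum of the functions $\zeta$ from the first move of this group.

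Both $U_k$ and $\theta_k$ are supported in $O_{k-1}$. On $O_k$ we have $\theta_k=1$ and $DU_k=S$. At a point discarded in a given move, the earlier fields of the group contribute a derivative of norm at most $1$ and a curl equal to $0$ or $-\eta$, while the later fields vanish nearby. Hence $|DU_k|\le3$ and $|\operatorname{curl}U_k|\le3\eta$ everywhere. So the matrix field $J_k=(DU_k)^{\mathsf T}-\theta_kS$ satisfies
$$|J_k|\le4,\qquad|J_k-J_k^{\mathsf T}|\lesssim\eta,\qquad J_k=0\ \text{ outside }O_{k-1}\setminus O_k.\tag{3.6}$$

Within group $k$ we make the choices in the following order, starting from $r_0'=1/2$:

1. Once $\theta_k$ is fixed, choose $0<r_k<r'_{k-1}/2$ with $r_k\|\nabla\theta_k\|_\infty\le\eta$.
2. Choose the numbers $\delta$ in Lemma 2.4 so small that $\|U_k\|_\infty\le\eta r_k$.
3. Choose $0<r_k'<r_k$ with $r_k'\|DJ_k\|_\infty\le\eta$.

Put $U=\sum_kU_k$.

*Step 2.* We prove the lower bound in (b) for this $U$.

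The fields added after a rectangle $R$ has been formed have mean curl zero on $R$. Hence $[\partial_1F_2]_R-[\partial_2F_1]_R$ equals $-\eta$ if $R$ was formed at an odd move, and $0$ if it was formed at an even move.

Let $R$ be a rectangle present before an odd move. By Lemma 2.4(iii), the next two moves produce rectangles $R''\subset R'\subset R$ with
$$[\partial_1F_2]_{R''}=[\partial_2F_1]_{R''}\ge[\partial_2F_1]_{R'}-\varepsilon L=[\partial_1F_2]_{R'}+\eta-\varepsilon L\ge[\partial_1F_2]_R+\eta-2\varepsilon L .$$
After $N^2$ such pairs of moves, the mean of $\partial_1F_2$ has increased by at least $N-L$. It always lies in $[-L,L]$, so $L\ge N/3$.

*Step 3.* We define $\Xi^N$ and decompose its derivative in the first variable.

Write $h=z-x$, and put
$$g_k(h)=h_1h_2\,\chi(h/r_k),\qquad q_k(x,h)=\tfrac12\langle J_k(x)h,h\rangle\chi(h/r_k'),$$
$$\Xi_k(x,z)=\theta_k(x)g_k(h)+\langle SU_k(x),\nabla g_k(h)\rangle+q_k(x,h),\qquad\Xi^N=\sum_{k=1}^N\Xi_k .$$
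Then $\Xi^N\in C_c^\infty(\mathbb D\times\mathbb D)$, $\Xi^N(x,x)=0$ and $\nabla_2\Xi^N(x,x)=U(x)$. Let $J_k^s$ be the symmetric part of $J_k$. Since $S^2=I$,
$$\begin{aligned}\nabla_1\Xi_k(x,x+h)+U_k(x)={}&\big[J_k^sS\nabla g_k-\nabla_hq_k\big]+(J_k-J_k^s)S\nabla g_k\\&+g_k\nabla\theta_k+(I-D^2g_k\,S)U_k+\nabla_xq_k .\end{aligned}\tag{3.7}$$

Call $\alpha(x)b(h)$ a *product of cost* $\|\alpha\|_\infty\operatorname{Lip}b$ if $\alpha$ is a smooth vector field and $b$ is a Lipschitz function with $b(0)=0$. By (3.6) and the three choices in Step 1, each of the last four terms of (3.7) is a sum of at most four products of cost $\lesssim\eta$. Summed over $k$, they give at most $16N$ products of total cost $\lesssim1$.

The bracket in (3.7) is linear in $J_k(x)$ and vanishes unless $r_k'\le|h|\le2r_k$. It is therefore a sum of eight products $\alpha_{k\mu}(x)b_{k\mu}(h)$, where $\alpha_{k\mu}$ is an entry of $J_k$ times a basis vector, and $b_{k\mu}$ is supported in this annulus with $\operatorname{Lip}b_{k\mu}\lesssim1$. The annuli are pairwise disjoint, and so are the sets $O_{k-1}\setminus O_k$. Let $(H_{jk})$ be an $N\times N$ Hadamard matrix. For each $\mu$,
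$$\sum_k\alpha_{k\mu}b_{k\mu}=\frac1N\sum_{j=1}^N\Big(\sum_kH_{jk}\alpha_{k\mu}\Big)\Big(\sum_kH_{jk}b_{k\mu}\Big).$$
By disjointness, these $N$ products have total cost $\lesssim1$. Altogether,
$$\nabla_1\Xi^N(x,x+h)=-U(x)+\sum_{i=1}^{24N}\alpha_i(x)b_i(h),\qquad\sum_i\|\alpha_i\|_\infty\operatorname{Lip}b_i\le c_0 .$$

*Step 4.* We verify (a).

Integrating along the segment from $x$ to $y$ gives
$$\Xi^N(x,y)+\Xi^N(y,z)-\Xi^N(x,z)=\sum_i\int_{[x,y]}\big(b_i(z-w)-b_i(y-w)\big)\langle\alpha_i(w),dw\rangle .$$
Taking $z=x$ proves the second assertion of (a). Moreover,
$$|b_i(z-w)-b_i(y-w)-b_i(z-y)|\le2\operatorname{Lip}b_i\,|y-w| .$$
Hence $\mathbf{SL}(24N,c_0,c_0)$ holds with $\bar\Psi_i(x,y)=\big(\int_{[x,y]}\langle\alpha_i,dw\rangle\big)e_1$ and $\hat\psi_i=b_ie_1$. □

**Theorem 3.3** *Let $0\le\nu<\Upsilon$ and $\kappa>0$, and put $\gamma=\min\{\kappa,\Upsilon-\nu\}$.*

(i) *Let $C=\mathcal H=\mathbb R^n$ with $n\ge2$, and let $m\ge25$. There is a smooth convex $\nu$-monotone bifunction satisfying $\mathbf{SL}(m,\Upsilon,\kappa)$ with $\ell(\Psi)\ge c\,m\gamma$, where $c>0$ is absolute.*

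(ii) *Let $\dim\mathcal H=\infty$, and let $C$ be a two-dimensional subspace. There is a continuously differentiable convex $\nu$-monotone bifunction satisfying $\mathbf{SL}(1,\Upsilon,\kappa)$ that does not reduce to any MVI whose operator is Lipschitz near $0$.*

*Proof* Put $t=(\nu+\Upsilon)/2$ and $\varepsilon=\gamma/(2c_0)$. Then $t-\varepsilon c_0\ge\nu$, $t+\varepsilon c_0\le\Upsilon$ and $\varepsilon c_0\le\kappa$. Adding a term $\varphi(z)-\varphi(x)$ affects neither monotonicity nor Condition $\mathbf{SL}$.

(i) Let $N$ be the largest power of two with $25N\le m$, and regard $\Xi^N$ as depending on the first two coordinates of $x$ and $z$. For large $\lambda$, the bifunction
$$\Psi(x,z)=t\langle x,z-x\rangle+\varepsilon\,\Xi^N(x,z)+\lambda(|z|^2-|x|^2)$$
is convex. By Proposition 3.1(a), it is $\nu$-monotone and satisfies $\mathbf{SL}(m,\Upsilon,\kappa)$.

Suppose that it reduces to $(F,\varphi)$. Then $\partial\varphi$ is single-valued, so $\varphi\in C^1$ and $\nabla\varphi=(t+2\lambda)I+\varepsilon U-F$. On the first coordinate plane, the first two components of $F$ therefore have curl $\varepsilon\operatorname{curl}U$. Proposition 3.1(b) gives $\operatorname{Lip}F\ge\varepsilon N/3\ge m\gamma/(300c_0)$.

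(ii) Identify $C$ with $\mathbb R^2$. For $j\ge1$ put $N_j=4^j$, $\varepsilon_j=2^{-j}\varepsilon$ and $p_j=(2^{-j},0)$. Let $\lambda_j$ bound $\varepsilon_j\Xi^{N_j}$ together with the norms of its first and second derivatives. Choose $0<\rho_j\le2^{-j-2}$ with $\lambda_j\rho_j\le2^{-j}$. The discs $p_j+\rho_j\mathbb D$ are then pairwise disjoint. Define
$$\varphi_j(z)=3\lambda_j\rho_j\big(\rho_j^2+|z-p_j|^2\big)^{1/2},$$
$$\Psi(x,z)=t\langle x,z-x\rangle+\sum_{j\ge1}\Big[\varepsilon_j\rho_j^2\,\Xi^{N_j}\Big(\frac{x-p_j}{\rho_j},\frac{z-p_j}{\rho_j}\Big)+\varphi_j(z)-\varphi_j(x)\Big].$$
The series converges locally in $C^1$. Each $\varphi_j$ is convex, with Hessian at least $\lambda_jI$ on the $j$-th disc. So each bracket is convex in $z$.

Rescaling preserves the constants in Proposition 3.1(a). Hence $\Psi$ is $\nu$-monotone and satisfies Condition $\mathbf{SL}$ with error $\kappa$ and with countably many $\mathbb R^2$-valued pairs $(\bar\Psi_i,\hat\psi_i)$, where $\sum_i\bar L_i\hat L_i\le\Upsilon$. Discard the pairs with $\bar L_i\hat L_i=0$, and rescale the others so that $\bar L_i=\hat L_i$. Place their values in mutually orthogonal planes of $\mathcal H$. Their orthogonal sums form a single pair with both constants at most $\sqrt\Upsilon$. Thus $\mathbf{SL}(1,\Upsilon,\kappa)$ holds.

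Finally, suppose that $\Psi$ reduces to an MVI whose operator $F$ is $L$-Lipschitz near $0$. Project $F$ orthogonally onto $C$ and argue as in (i) on the $j$-th disc. For all large $j$ we obtain $L\ge\varepsilon_jN_j/3=2^j\varepsilon/3$, which is impossible. □

*Remark 3.1* These results relate to earlier work as follows.

(i) Muu and Le [4], following Hai [2], record that a bifunction already of the form $\Psi_{F,\varphi}$ is of strongly Lipschitz type if and only if $F$ is Lipschitz. Theorem 3.1 assumes no such form and produces both $F$ and $\varphi$.

(ii) For convex $\Psi$, the upper-level problem in Theorems 3.1 and 3.2 of [1] is an MVI over the same set $\Omega$. Its forward–backward step has the classical Lipschitz bound $\sqrt{1-2s\nu+s^2\Upsilon^2}$, exactly the bound obtained in [1] for (1.1). The equivalence concerns the problems; the two iterations need not coincide.

(iii) For $0<\kappa<\nu/2$, the bifunction of Theorem 3.3(ii) satisfies the continuity and strong monotonicity hypotheses $(\Psi_1)$, $(\Psi_3)$ of [1], and its proximal mapping is contractive for small $s$ by Remark 2.1. So contractivity alone does not force the reduction to an MVI with Lipschitz operator.

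(iv) Theorem 3.2 is proved only for $C=\mathbb R^n$, and it does not assert that $F$ is monotone. The lower bounds of Theorem 3.3 refer to reduction in the sense of Definition 2.1, and they hold for monotone and nonmonotone $F$ alike.

## 4 Applications and examples

Consider a game with finitely many players. Player $i$ has a closed convex strategy set $C_i$ in a Hilbert space and a cost $f_i$ defined on $C=\prod_iC_i$. The Nikaidô–Isoda bifunction of the game is
$$\Psi(x,y)=\sum_i\big[f_i(y_i,x_{-i})-f_i(x)\big].$$

**Theorem 4.1** *A monotone Nikaidô–Isoda bifunction satisfies $\mathbf{SL}(m,\Upsilon,0)$ for some $m$ and $\Upsilon$ if and only if every cost has the form*
$$f_i(x)=c_i(x_i)+\langle p_i(x_{-i}),x_i\rangle+r_i(x_{-i})\tag{4.1}$$
*with $p_i$ Lipschitz.*

*Proof* If (4.1) holds, the condition is satisfied with $\bar\Psi_1(x,y)=(p_i(x_{-i})-p_i(y_{-i}))_i$ and $\hat\psi_1(h)=-h$.

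Conversely, fix $i$ and two profiles $u,v$ of the other players, and put $\delta=f_i(\cdot,v)-f_i(\cdot,u)$. For $x=(a,u)$ and $y=(b,v)$, the increments of $D_{x,y}$ in the $i$-th variable are those of $\delta$. Hence (2.1) gives
$$\delta(a+h)-\delta(a)\le\delta(b+h)-\delta(b)$$
whenever the four points lie in $C_i$. Exchanging $a$ and $b$ gives equality. Taking $b=a+h$ shows that $\delta$ satisfies Jensen's equation.

By (2.3) with $a=b$, the function $\delta$ is $\Upsilon\|u-v\|$-Lipschitz. It is therefore affine. Its slope $p(u,v)$, taken in the closed span of $C_i-C_i$, is unique and has norm at most $\Upsilon\|u-v\|$. Fix $u_0$ and set $c_i=f_i(\cdot,u_0)$ and $p_i(v)=p(u_0,v)$. Then (4.1) holds, and $p_i(v)-p_i(u)=p(u,v)$. □

**Corollary 4.1** *Consider a Cournot market with at least two firms, nondegenerate production intervals, and costs $f_i(x)=c_i(x_i)-x_i\,\pi(\sum_jx_j)$, where $\pi\in C^3$. Its Nikaidô–Isoda bifunction satisfies $\mathbf{SL}(m,\Upsilon,0)$ for some $m,\Upsilon$ if and only if $\pi$ is affine on the range of total output.*

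*Proof* An affine $\pi$ gives (4.1), and the sufficiency argument above does not use monotonicity. Neither does the derivation of Jensen's equation. So the condition implies that $t\mapsto t[\pi(t+v)-\pi(t+u)]$ is affine for all total outputs $u,v$ of the other firms. Differentiating, we get
$$2\pi''(t+v)+t\,\pi'''(t+v)=0 .$$
If $t+v$ is held fixed in the interior of the range, $t$ still varies over an interval. Hence $\pi'''=\pi''=0$. □

We close with an example showing that the error term in (3.1) cannot be omitted. On $C=\mathbb R$ let
$$\Psi(x,y)=2x(y-x)+1-\cos(y-x)+\tfrac12(y^2-x^2).$$
This bifunction is convex and $1$-monotone. With $d=y-x$ and $h=z-y$,
$$\Psi(x,y)+\Psi(y,z)-\Psi(x,z)=2dh-\sin d\,\sin h+(1-\cos d)(1-\cos h).$$
The last term is nonnegative, so $\mathbf{SL}(2,3,0)$ holds. Since $\partial_x\partial_y^2\Psi=\sin(y-x)$ does not vanish identically, $\Psi$ is not of the form $\Psi_{F,\varphi}$. For $o=0$, the construction in Theorem 3.1 gives
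$$Fx=2x-\sin x,\qquad\varphi(y)=1-\cos y+\tfrac12y^2 .$$
Here $1\le F'\le3$, in agreement with $\nu=1$ and $\Upsilon=3$, and $Fx+\varphi'(x)=3x=A_\Psi(x)$.

## 5 Conclusions

For convex monotone bifunctions, the strongly Lipschitz-type condition describes exactly the mixed variational inequalities with a monotone Lipschitz operator, up to equality of resolvents and with no change in the constants. Bilevel problems posed under this condition can therefore be treated as bilevel MVIs. If a quadratic error is allowed, the reduction persists on $\mathbb R^n$, where for $n\ge2$ the worst-case Lipschitz constant grows linearly in the number of terms. In infinite-dimensional spaces an arbitrarily small error can destroy it.
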